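# LONG RANGE IS SPECTRAL: WHEN AN ANALYTIC LINK PREDICTOR ON WALK ENCODINGS IS EXACTLY BAYES-OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A link predictor that is blind to the state of its query edge is trained toward the log-odds of that edge given the rest of the graph. Call a predictor *coherent* if its scores are these log-odds for some random graph. We determine what coherence leaves of random-walk encodings. Let a predictor read the degree-labeled $R$-hop ball of the query, and the whole graph's walk probabilities between the ball's vertices through depth $K$. Suppose it is real-analytic in those probabilities and exactly coherent on all finite simple graphs. We prove that it is then the change the edge makes in $\operatorname{tr} f(P)$, for a polynomial $f$ and the walk operator $P$, plus a function of the $2R$-hop ball. The radius $2R$ is optimal and does not grow with $K$. Modulo functions of that ball, each depth beyond $2R+1$ contributes exactly one parameter. At $R=0$ the classification is complete: the random graphs are those with law proportional to $\exp(\operatorname{tr} f(P)+\sum_x g(d_x))$. Smoothness cannot replace analyticity on simple graphs, but continuity suffices when coherence holds on all weighted graphs.

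## 1 INTRODUCTION

Vephormer (Tien & Stevens, 2026) scores a pair of vertices by a transformer over nearby vertices and edges, each carrying walk probabilities of the whole graph. The probabilities are read with the query edge forced present, so the input depends on every edge except the one being predicted. Training such a model by cross-entropy is pseudolikelihood estimation (Strauss & Ikeda, 1990): it fits the conditional law of one edge given all the others. We ask of which random graphs its scores can be the conditional laws.

**One constraint.** The conditionals of a single distribution must agree with each other. Inserting an edge $e'$ must move the log-odds of $e$ exactly as much as inserting $e$ moves those of $e'$. A predictor that violates this equals the Bayes-optimal score for no random graph of full support. The constraint is severe for walk encodings. A query sees its own neighborhood in detail and a distant edge only through walks, while the distant edge's query sees the reverse.

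**Depth adds only the spectrum.** We show that, for analytic predictors, the two views agree only if distant edges interact through a trace of a polynomial in the walk operator. The predictor may use a different nonlinear function on every neighborhood. Coherence still forces its long-range part into a linear family, with the same coefficients on every neighborhood.

The contributions are as follows.

- An analytic predictor of radius $R$ and depth $K$ that is coherent on all simple graphs is a spectral score plus a function of the $2R$-hop ball (Theorem 3). The radius $2R$ cannot be lowered (Proposition 5).
- Without context tokens, the coherent analytic predictors form an explicit family with $K-1$ spectral parameters and one function of the degree (Corollary 4).
- On weighted graphs the decomposition holds for merely continuous predictors (Theorem 6). For a fixed architecture built from arithmetic, $\exp$ and $\log$, coherence at one sufficiently large graph size implies it at all sizes (Proposition 7).
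- With no regularity assumption, no nonconstant function of resource allocation, Adamic–Adar or the Jaccard index is coherent (Proposition 2).

All results concern exact coherence on graphs without attributes.

## 2 BACKGROUND

Graphs are finite, simple and undirected, except in Theorem 6. A graph $G$ has adjacency matrix $A$, degrees $d_x$, degree matrix $D$ and walk operator $P=D^{-1}A$, with zero rows at isolated vertices. A *query* is a pair $(G,e)$ with $e=\{u,v\}$ a non-edge, and a superscript $+$ refers to $G^+=G+e$. A *predictor* is an isomorphism-invariant real function $s(G,e)$. A graph invariant $\Phi$ gives the predictor $\nabla\Phi(G,e)=\Phi(G+e)-\Phi(G)$.

The *$R$-ball* of a query is the subgraph induced by the vertices within distance $R$ of $\{u,v\}$, with $e$ marked and each vertex labeled by its degree in $G$.

In Vephormer a vertex token $x$ carries its returns $r_k(x)=((P^+)^k)_{xx}$ and its relative encodings $\rho_k(x,t)=((P^+)^k)_{xt}$ for $t\in\{u,v\}$. An edge token $\{a,b\}$ carries the returns $((P^+)^k)_{ab}/d^+_b$ and the mean of its endpoints' relative encodings. Each token's two relative sequences are sorted lexicographically. The *query tokens* are $u$, $v$ and $e$, and the *context tokens* come from the rest of the $1$-ball.

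## 3 COHERENCE: WHAT AN OPTIMAL PREDICTOR MUST SATISFY

### 3.1 Optimal scores are changes of one energy

A predictor is *coherent* if for every $n$ there is a law $\mu$ of full support on the graphs with vertex set $[n]$ such that
$$s(G,e)=\log\frac{\mu(G+e)}{\mu(G)} .$$
This score minimizes the cross-entropy of predicting the state of a pair from the rest of a graph drawn from $\mu$. Reweighting the two classes adds a constant, which preserves coherence.

The same score governs held-out edges. Suppose each edge of a random graph is kept for training independently with probability $p$, and $\mu$ is the law of the training graph. Moving $e$ from held out to kept multiplies the probability of an outcome by $p/(1-p)$. Given the training graph $G$, the pair $e$ is therefore a held-out edge with probability $\frac{1-p}{p}\,\mu(G+e)/\mu(G)$.

The test for coherence is classical (Brook, 1964; Monderer & Shapley, 1996).

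**Proposition 1 (Coherence is symmetry).** *A predictor is coherent if and only if, for every $G$ and all distinct non-edges $e,e'$,*
$$s(G+e',e)-s(G,e)=s(G+e,e')-s(G,e'). \tag{1}$$

*Proof.* For a coherent predictor both sides are the same second difference of $\log\mu$. Conversely, build $G$ from the empty graph one edge at a time and let $\Phi(G)$ be the sum of the scores. By (1), exchanging two consecutive insertions leaves the sum unchanged. So $\Phi$ is well defined, and we take $\mu\propto\exp\Phi$. □

### 3.2 Of the common-neighbor heuristics, only the count is coherent

The common-neighbor count (CN), Adamic–Adar (AA) and resource allocation (RA) sum $1$, $1/\log d_c$ and $1/d_c$ over the common neighbors $c$. The Jaccard index is $\mathrm{CN}/(d_u+d_v-\mathrm{CN})$, with $0/0=0$.

**Proposition 2 (Coherent heuristics).** *A function of the endpoint degrees and the multiset of the common neighbors' degrees is coherent if and only if it equals $\theta\,\mathrm{CN}+\gamma(d_u)+\gamma(d_v)$ for a constant $\theta$ and a function $\gamma$. In particular, a coherent function of RA alone, of AA alone, or of the Jaccard index alone is constant.*

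The proof is in Appendix C. The surviving laws are the homogeneous Markov graphs of Frank & Strauss (1986).

## 4 THE CLASSIFICATION: LONG RANGE IS SPECTRAL

### 4.1 Walk predictors

A *walk predictor* of radius $R\ge0$ and depth $K\ge2$ has, for each $R$-ball $b$, a function $\phi_b$ with
$$s(G,e)=\phi_b\Big(\big((P^+)^k\big)_{xy}: x,y\in b,\ 1\le k\le K\Big)$$
at every query with ball $b$. The functions of different balls need not be related. The class therefore includes message passing and pairwise attention biases inside the ball. The predictor is *analytic at $b$* if $\phi_b$ can be taken real-analytic on a neighborhood of the closed unit cube.

Sorting is discontinuous at a tie, so we ask for slightly less than analyticity at every ball. A ball is *pendant* if exactly one endpoint of the query is isolated in $G$. We call $s$ *analytic* if

1. it is analytic at every pendant ball, and
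2. it is analytic at the ball of any query once sufficiently many leaves are hung on either one of its endpoints.

A predictor that is analytic at every ball qualifies. So does Vephormer, with $R=1$, or with $R=0$ when it has no context tokens. Here we take analytic activations and normalizations, fixed preprocessing constants, and a token set determined by the ball (Appendix A.3).

### 4.2 Each further depth is one parameter

The *spectral scores* are $T_k=\nabla\operatorname{tr}P^k$.

**Theorem 3 (Long range is spectral).** *Let $s$ be a coherent analytic walk predictor of radius $R$ and depth $K$. There are unique constants $\theta_k$ such that, at every query,*
$$s=\sum_{k=4R+2}^{K+2R}\theta_k\,T_k+s_0, \tag{2}$$
*where $s_0$ is a coherent function of the $2R$-ball. Each $T_k$ in the sum is itself a coherent analytic walk predictor of radius $R$ and depth $K$. Modulo functions of the $2R$-ball, these predictors therefore form a space of dimension exactly $\max(K-2R-1,\,0)$.*

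The proof is in Appendix B. It places two queries so far apart that each edge changes only the deepest walk coordinates of the other, and by a fixed amount. The two queries' coordinates can be varied independently, so both sides of (1) must be constant. The predictor is then affine in its deepest coordinates, and (1) fixes its slope on every sufficiently well-connected ball from its slope on one. We subtract the matching spectral score and descend one depth. Hanging leaves carries the conclusion to all remaining balls.

For a one-hop ball the threshold $2R+1$ is depth three, the depth at which Vephormer is run. A deeper window lets the model see beyond two hops, but it can use that sight coherently only through the spectral scores.

### 4.3 The query tokens give one exponential family

**Corollary 4 (Without context).** *An analytic walk predictor of radius zero and depth $K$ is coherent if and only if*
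$$s=\sum_{k=2}^{K}\theta_kT_k+\gamma(d_u)+\gamma(d_v)$$
*for constants $\theta_k$ and a function $\gamma$. Its random graph is*
$$\mu(G)\propto\exp\Big(\sum_{k=2}^K\theta_k\operatorname{tr}P^k+\sum_x g(d_x)\Big),\qquad g(d+1)-g(d)=\gamma(d). \tag{3}$$

*Proof.* Theorem 3 leaves a coherent function of $d_u$ and $d_v$, which is $\gamma(d_u)+\gamma(d_v)$ by Proposition 2. Conversely, $s$ is the change in the exponent of (3). □

At depth three the coherent model is thus a logistic regression on a degree effect and two features of the query tokens:
$$T_2=2r_1(e)-2\sum_{x\in\{u,v\}}\frac{r_2(x)-r_1(e)}{d_x},\qquad 
T_3=6r_2(e)-3\sum_{x\in\{u,v\}}\frac{r_3(x)-2r_2(e)}{d_x}. \tag{4}$$
Terms with $d_x=0$ are omitted (Appendix C). Since $r_2(e)=\mathrm{RA}/(d_u^+d_v^+)$, the score $T_3$ shows how resource allocation can enter a coherent predictor. It must be paired with a charge for diluting the triangles already present at each endpoint.

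### 4.4 Context gives what depth does not

CN is coherent, being the change in the triangle count, and the context tokens determine it. It lies outside the family of Corollary 4 at every depth (Appendix C). Context also admits nonlinear energies of the walk encodings themselves.

**Proposition 5 (The radius $2R$ is optimal).** *Let $R\ge1$, and for integers $a\ge2$ let*
$$\Phi_a=\sum_x (P^{2R})_{xx}\,\big((P^{2R+1})_{xx}\big)^a .$$
*Each $\nabla\Phi_a$ is a coherent analytic walk predictor of radius $R$ and depth $2R+1$. These predictors are linearly independent modulo the spectral scores and the functions of the $(2R-1)$-ball.*

## 5 THE HYPOTHESES: REGULARITY AND GRAPH SIZE

**Smoothness is not enough on simple graphs.** The walk probabilities of a vertex of fixed degree take isolated values, which a smooth function can single out. For example, the change in the number of single-edge components is a coherent $C^\infty$ predictor of radius zero and depth two. It is not of the form in Corollary 4 (Appendix C).

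**Continuity is enough on weighted graphs.** Allow positive edge weights, with weighted degrees and with distance counted in hops. A query inserts an edge of weight one, and a ball records its weights.

**Theorem 6 (Continuous predictors).** *Let $s$ be a walk predictor of radius $R$ and depth $K$ on weighted graphs, with every $\phi_b$ continuous, that satisfies (1) on all weighted graphs. Then (2) holds with unique $\theta_k$, and $s_0$ is a walk predictor of radius $R$ and depth at most $2R+1$.*

**One large size is enough.** A model is trained on graphs of one size, whereas coherence refers to all sizes.

**Proposition 7 (One size).** *Let $s_w$ be walk predictors on simple graphs, indexed by parameters $w$ in an open semialgebraic set. Suppose each score is an analytic function of $w$ composed of arithmetic, $\exp$ and $\log$. There is an $n_0$ such that, if $s_w$ gives the log-odds of a full-support law on graphs of some size $n\ge n_0$, then $s_w$ is coherent.*

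This covers a fixed transformer with softmax, SiLU and RMS normalization with a positive stabilizing constant, its preprocessing constants being counted as parameters. The proof gives no numerical value for $n_0$. Both proofs are in Appendix C.

## 6 RELATED WORK

**From conditionals to a law.** The Hammersley–Clifford theorem derives the form of a law from the variables on which each conditional depends (Besag, 1974). Its application to graphs by Frank & Strauss (1986) is the closest precedent for our results: if only incident pairs interact, the energy counts stars and triangles. Pattison & Robins (2002) let the dependence vary with the realized graph. For a walk predictor, such arguments bound the range of interaction by the reach of the walks, which grows with $K$. Theorem 3 also uses the fact that distant edges are seen only through walks. This confines all non-spectral interaction to a range independent of $K$. Solving a compatibility equation to obtain an exponential family is the method of conditional specification (Arnold et al., 1999), and Heckerman et al. (2000) discuss the incompatibility of learned conditionals.

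**Spectral random graphs.** Laws like (3) have been proposed as models. Aguirre López & Coolen (2020) analyze regular graphs weighted by a linear statistic of the adjacency spectrum. Pan et al. (2016) predict links from an energy built on closed-walk counts, and Freno et al. (2012) use the change an edge makes in a local Laplacian eigenvalue. These works assume a spectral form, whereas here it is derived from the predictor's inputs.

**Theories of link prediction.** Sarkar et al. (2010) justify the heuristics as estimates of latent distance, and Zhang & Chen (2018) approximate decaying heuristics from enclosing subgraphs. Those are approximation statements, with which Proposition 2 does not conflict. Boudourides (2026) compares link predictors empirically with exponential random graph conditionals. Tien & Stevens (2026) establish which heuristics their encodings contain, and they find that removing the context costs nearly a quarter of the score on ogbl-ppa. That ablation prompted our question.

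## 7 CONCLUSION

For analytic predictors that are exactly coherent, depth and context are different resources. Context supplies an infinite-dimensional family of local energies. Each depth beyond $2R+1$ supplies one long-range parameter, a moment of the walk operator's spectrum. We have not classified the local part for $R\ge1$, and we have not bounded the distance from an approximately coherent predictor to the form (2). Such a bound would be needed to turn these results into statements about trained models on a benchmark.

## A EXCURSIONS AND THE SPECTRAL SCORES

### A.1 Excursion coordinates

Fix an $R$-ball $b$. Its labels determine the number $p_x$ of edges that leave it at $x$. Call $x$ an *exit* if $p_x>0$, and let $O$ be the set of exits. Every exit is at distance exactly $R$ from the query.

An *excursion* of length $k\ge2$ is a walk $x,c_1,\dots,c_{k-1},y$ with $x,y\in O$ and every $c_i$ outside $b$. Its weight is $\prod_i 1/d_{c_i}$. Let $\Sigma_k(x,y)$ be the total weight of these excursions, and put $\Sigma=\sum_{k=2}^K\Sigma_kz^k$. This array is the same on $G$ and $G^+$. Since $\Sigma_k(x,y)/d_x$ is the probability of making such an excursion from $x$, the array lies in the polytope
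$$\Omega_b=\Big\{\Sigma:\ \Sigma_k=\Sigma_k^\top,\ \ \Sigma_k(x,y)\ge0,\ \ \textstyle\sum_{k,y}\Sigma_k(x,y)\le p_x\Big\}.$$

Cutting a walk at its visits to $b$ gives the usual Schur complement formula, with $\Sigma$ extended by zero off $O$:
$$\sum_k z^k(P^+)^k\big|_b\equiv\Big(I-(D_b^+)^{-1}(zA_b^++\Sigma)\Big)^{-1}\pmod{z^{K+1}}. \tag{5}$$
The same holds on $G$. Hence the walk probabilities and the excursion weights, through any given depth, are polynomials in each other.

For every $\Sigma\in\Omega_b$ the coefficients in (5) lie in $[0,1]$. Indeed, they are the probabilities of a killed process whose jumps may take several units of time. So a predictor analytic at $b$ is $F_b(\Sigma)$ for a function $F_b$ analytic near $\Omega_b$. Conversely, any polynomial in $\Sigma$ is analytic at $b$.

We use two consequences of the exits' distance.

**(E1)** An excursion of length at most $2R+1$ stays in the $2R$-ball. That ball therefore determines $\Sigma_k$ for $k\le2R+1$.

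**(E2)** For exits $x,y$ let $\Gamma_{xy}=\sum_kz^k(P^k)_{xy}/d_y$. This sums $z^k\prod_{i=0}^k1/d_{x_i}$ over the walks $x=x_0,\dots,x_k=y$. Inserting $e$ affects only walks that meet $u$ or $v$. Such a walk has length at least $2R$, and it stays in $b$ if its length is at most $2R+1$. Hence
$$\Gamma^+-\Gamma=z^{2R}(J_b^0+zJ_b^1)+O(z^{2R+2}),$$
where the symmetric matrices $J_b^0,J_b^1$ depend only on $b$.

### A.2 The spectral scores

The *probe* $\pi_d$ is the following pendant ball. One endpoint of its query is isolated. The other, $w_0$, begins a path $w_0,\dots,w_R=y$. There are no other vertices, and the only exit is $y$, of degree $d\ge2$. For the probe, $J^1=0$ because the ball with its query edge is a tree, and $J^0$ is the number
$$j_d=\Big(\frac1{d_{w_0}+1}-\frac1{d_{w_0}}\Big)\prod_{i=1}^Rd_{w_i}^{-2}.$$
It is nonzero and tends to $0$ as $d\to\infty$.

**Lemma 8 (Spectral scores).**

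*(i) On every ball, $T_k$ is a polynomial in the $\Sigma_i$ with $i\le k-2R$.*

*(ii) On $\pi_d$, for $i\ge2$, $T_{i+2R}$ equals $(i+2R)\,j_d\,\Sigma_i$ plus a polynomial in $\Sigma_2,\dots,\Sigma_{i-1}$.*

*(iii) Any nontrivial finite combination of the $T_k$ with $k\ge4R+2$ separates two queries with the same $2R$-ball. Their $R$-ball can be taken to be the probe with $p_y=2$.*

*Proof.* The trace of $P^k$ sums the product of the inverse degrees over closed walks of length $k$. Only walks meeting $\{u,v\}$ are affected by the insertion. We may count these as starting in $\{u,v\}$, with multiplicity $k/\nu$, where $\nu$ is the number of visits to that set. Such a walk consists of excursions and steps in the ball. If it has an excursion, it has at least $2R$ steps in the ball. This gives (i).

On the probe, a closed walk of length $i+2R$ with an excursion of length $i$ must run from $w_0$ to $y$, make the excursion, and run back. It has $\nu=1$, which gives (ii).

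For (iii), let $i+2R$ be the largest index present, so $i\ge2R+2$. Attach to $y$ two paths of length $\lfloor i/2\rfloor\ge R+1$, and hang one leaf on the far end of each. If $i$ is even, modify the graph by hanging a second leaf on one end. If $i$ is odd, replace the two leaves by an edge joining the ends. Either modification changes $\Sigma_i$, but neither the shallower coefficients nor the $2R$-ball. Now apply (i) and (ii). □

### A.3 Vephormer is analytic

On a fixed ball, the token encodings are linear in the walk probabilities. The preprocessing $\log(1+n\rho)$, with $n$ a fixed constant, is analytic near $[0,1]$, and so are the layers by assumption. It remains to check the sort. Relative encodings through depth $R+1$ are determined by the ball, so it suffices that every token's two sequences differ by that depth.

The endpoints, and the context edges incident to them, are decided at depth zero. The query edge is decided at depth one when $d_u\ne d_v$. This holds on pendant balls, and after enough leaves are hung on one endpoint, say $u$. That settles $R=0$.

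For $R=1$, consider any other token $\tau$. On a pendant ball exactly one of $\rho_1(\tau,u)$ and $\rho_1(\tau,v)$ is positive. On any ball, a tie at depth one has $\rho_1(\tau,u)=\rho_1(\tau,v)>0$. Hanging leaves on $u$ then changes just one term of the two depth-two entries, namely the term $\rho_1(\tau,u)/d_u^+$ of $\rho_2(\tau,v)$. The tie is therefore broken for all but at most one number of leaves.

## B PROOF OF THEOREM 3

### B.1 Degrees as continuous parameters

Take a query $(H,e)$ with ball $b$, and a set $X$ of non-isolated vertices outside $b$, with degrees $h_x$. Hanging leaves on $x\in X$ raises its degree to any integer $N_x\ge h_x$ without changing $b$. We call $\lambda_x=1/N_x$ a *dial*, and $Q=\prod_{x\in X}[0,1/h_x]$ the *box*.

**Lemma 9 (Dials).** *The array $\Sigma$ is a polynomial in $\lambda$ that maps $Q$ into $\Omega_b$. Setting $\lambda_x=0$ removes the excursions through $x$. A function analytic near $Q$ that vanishes whenever all the $1/\lambda_x$ are large integers vanishes on $Q$.*

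*Proof.* From $x$ the walk steps to each of its neighbors in $H$ with probability $\lambda_x$. With probability $1-h_x\lambda_x$ it steps to a new leaf and then returns. This defines a Markov chain for every $\lambda\in Q$, with excursion probabilities polynomial in $\lambda$. The symmetry of $\Sigma$ persists as a polynomial identity. At $\lambda_x=0$ a walk entering $x$ never returns to $b$. The last claim is the identity theorem, applied one variable at a time, since the points $1/N$ accumulate at $0$. □

Call a ball *ample* if $p_x\ge(|O|+1)K$ at every exit.

**Lemma 10 (An open set of arrays).** *One can attach to the exits a graph with dials, using at most $(|O|+1)(K-1)$ edges at each exit, whose excursion array covers an open set as the dials range over their box.*

*Proof.* We use one piece for each coordinate, with disjoint interiors.

- For $\Sigma_k(x,y)$ with $x\ne y$, use a path of length $k$ from $x$ to $y$.
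- For $\Sigma_k(x,x)$ with $k$ odd, use a cycle of length $k$ through $x$.
- For $\Sigma_k(x,x)$ with $k$ even, use a path of length $k/2$ hanging from $x$.

Put a dial on one new vertex of each piece, choosing the far end in the third case. Order the coordinates by these three cases, and within each case by increasing $k$. Each dial enters its own coordinate linearly with a positive coefficient, and it enters no earlier coordinate. The Jacobian is triangular and nonsingular. Each exit uses at most $(|O|-1)(K-1)+2(K-1)$ edges. □

An ample ball thus has at least two edges to spare at each exit.

### B.2 Two queries at the limit of each other's sight

Fix $k$ with $2R+2\le k\le K$, and put $\ell=\lfloor k/2\rfloor-R\ge1$. Then $k$ is $2\ell+2R$ or $2\ell+2R+1$. Through the end of Lemma 11, arrays are read modulo $z^{k+1}$.

A *connector* joins the exit $y$ of a probe to the exits of a ball $b$. It is one of the following:

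- one path of length $\ell$;
- two paths of length $\ell$, to different exits;
- two paths of lengths $\ell$ and $\ell+1$, to exits that may coincide.

The paths have disjoint interiors, made of vertices of degree two. For $i\in\{0,1\}$, let $c_i\in\mathbb R^O$ be the sum of $2^{1-\ell-i}\mathbf 1_x$ over the paths of length $\ell+i$, where $x$ is the path's exit. Put $c=c_0+zc_1$ and
$$U=j_d\,z^{2\ell+2R}\,cc^\top,\qquad V=z^{2\ell+2R}\,c^\top(J_b^0+zJ_b^1)\,c .$$

**Lemma 11 (Separation of variables).** *Let $s$ be coherent, and analytic at an ample ball $b$ and at an ample probe $\pi=\pi_d$. Suppose that $F_b$ and $F_\pi$ depend only on depths at most $k$. For each connector there is a constant $\kappa$ with*
$$F_b(\Sigma+U)-F_b(\Sigma)=\kappa=F_\pi(\Sigma'+V)-F_\pi(\Sigma') \tag{6}$$
*for all $\Sigma\in\Omega_b\cap(\Omega_b-U)$ and $\Sigma'\in\Omega_\pi\cap(\Omega_\pi-V)$. Both sets have nonempty interior.*

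*Proof.* Join disjoint copies of $b$ and $\pi$, with queries $e$ and $e'$, by the connector. Attach the graph of Lemma 10 to each ball, and make up the exits' degrees with leaves. Call the result $G$. The query $e$ has ball $b$ in both $G$ and $G+e'$, and $e'$ has ball $\pi$ in both $G$ and $G+e$. Let $\Sigma$ and $\Sigma'$ be their arrays in $G$.

*The arrays vary independently.* Let $S$ and $S'$ be the contributions of the attached graphs and leaves on the two sides. Any other excursion from $b$ begins and ends on the connector. Hence $\Sigma_i-S_i$ is a polynomial in the $S'_j$ with $j\le i-2$. Likewise $\Sigma'_i-S'_i$ is a polynomial in the $S_j$ with $j\le i-2$. The map $(S,S')\mapsto(\Sigma,\Sigma')$ is therefore triangular, with a polynomial inverse. By Lemma 10, the pair $(\Sigma,\Sigma')$ covers a product of two open sets as the dials range over their box.

*Each insertion shifts the other array by a constant.* An excursion from $b$ that is affected by $e'$ must meet $w_0$. It takes at least $\ell$ steps before its first visit to $y$, at least $2R$ between its first and last visits, and at least $\ell$ after. Since $k\le2\ell+2R+1$, the first and last parts follow connector paths without backtracking, and the middle part has length at most $2R+1$. The outer parts contribute $z^\ell c$ and $z^\ell c^\top$. By (E2), the middle parts change by $j_dz^{2R}$. So inserting $e'$ adds $U$ to $\Sigma$.

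In the same way, cut an excursion from $\pi$ at its first and last visits to $b$. By (E2), inserting $e$ adds $V$ to $\Sigma'$.

*Conclusion.* By (1), the two outer expressions in (6) agree whenever the dials come from integer degrees. By Lemma 9, applied to $G$, $G+e$ and $G+e'$, they are analytic near the box and agree on it. They therefore agree on a product of open sets. One depends only on $\Sigma$ and the other only on $\Sigma'$, so both are constant there. Analytic continuation extends this to the two convex sets in the statement. □

### B.3 Descending one depth at a time

**Lemma 12 (Ample balls).** *Under the hypotheses of Theorem 3 there are constants $\theta_k$ such that $s_0=s-\sum_{k=4R+2}^{K+2R}\theta_kT_k$ has the following property. At every ample ball where $s$ is analytic, $s_0$ depends only on the $\Sigma_i$ with $i\le2R+1$.*

*Proof.* Suppose that, at all these balls, $F_b$ depends only on depths at most $k$, where $k\ge2R+2$. This holds for $k=K$. We subtract a multiple of $T_{k+2R}$ to obtain the same statement for $k-1$. All ample probes are among these balls, since probes are pendant.

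Fix $b$ and a connector, and let $W=z^{2\ell+2R}cc^\top$ modulo $z^{k+1}$. By Lemma 11, the quotient
$$\frac{F_b(\Sigma+j_dW)-F_b(\Sigma)}{j_d}$$
takes the same value at any two interior points of $\Omega_b$ once $d$ is large. Letting $d\to\infty$ shows that $F_b$ has a constant derivative in the direction $W$.

The directions of constant derivative form a linear space. The first two kinds of connector have $c$ proportional to $\mathbf 1_x$ or to $\mathbf 1_x+\mathbf 1_{x'}$. Their directions span all symmetric matrices at depth $2\ell+2R$. If $k$ is odd, the third kind then adds $z^k(\mathbf 1_x\mathbf 1_{x'}^\top+\mathbf 1_{x'}\mathbf 1_x^\top)$ for all $x,x'$. So $F_b$ has a constant gradient $L_b$ in $\Sigma_k$ and, for odd $k$, a constant gradient $M_b$ in $\Sigma_{k-1}$. We regard both as symmetric matrices under the trace inner product.

Now fix one ample probe $\pi=\pi_d$. By Lemma 8(ii), subtracting a multiple of $T_{k+2R}$ makes $L_\pi=0$. By Lemma 8(i) the new predictor satisfies the same hypotheses, so the preceding paragraph applies to it.

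For even $k$, equation (6) now reads $j_d\,c_0^\top L_bc_0=0$. The first two kinds of connector give $L_b=0$. For odd $k$ it reads
$$j_d\big(c_0^\top M_bc_0+2c_0^\top L_bc_1\big)=M_\pi\,c_0^\top J_b^0c_0 .$$
Take a connector of the third kind, with exits $x$ and $x'$, and subtract the equation for its shorter path alone. This gives $L_b(x,x')=0$. In both cases $F_b$ no longer depends on $\Sigma_k$. □

### B.4 From ample balls to all balls

The predictor $s_0$ of Lemma 12 is coherent. By (E1), it is a function of the $2R$-ball at every query whose $R$-ball is ample and pendant. We extend this in two steps, adding isolated vertices freely since they change no score.

**Balls at which $s$ is analytic.** Let $(G,e)$ have such a ball $b$. Put a dial on every non-isolated vertex outside $b$. Write $G_N$ for the graph with degrees $N$, and $\varphi(\lambda)$ for the analytic function on the box that gives $s_0(G_N,e)$.

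Let $m$ be a dialed vertex at distance more than $2R$ from $e$, and let $e'=\{m,w\}$ with $w$ a new isolated vertex. The ball of $e'$ is pendant. Its exits are vertices of $G$ at distance $R$ from $m$, so they lie outside $b$ and are dialed. There are at most $|V(G)|$ of them, and their new leaves lie outside the ball of $e'$. That ball is therefore ample when all the $N_x$ are large.

The $2R$-ball of $e'$ contains neither $u$ nor $v$, so $s_0(G_N+e,e')=s_0(G_N,e')$. By (1),
$$s_0(G_N+e',e)=s_0(G_N,e).$$
Inserting $e'$ raises $N_m$ by one. Repeating the insertion and passing to the limit shows that, for all large $N$, the value of $\varphi$ is unchanged by setting $\lambda_m=0$. By Lemma 9 this holds on the whole box.

Start from the dials of $G$ itself and set every such $\lambda_m$ to zero. Then $s_0(G,e)$ is computed from $b$ and the excursions that stay in the $2R$-ball. It is thus a function of that ball.

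**All other balls.** Let $G_j$ be $G$ with $j$ leaves hung on $u$, and let $e'=\{u,w\}$ with $w$ isolated. By (1),
$$s_0(G_j,e)=s_0(G_{j+1},e)-s_0(G_j+e,e')+s_0(G_j,e').$$
The last two queries are pendant, or have two isolated endpoints and hence a fixed score. Their $2R$-balls are determined by $j$ and the $2R$-ball of $(G,e)$. For large $j$, the predictor is analytic at the ball of $(G_j,e)$, so the first step applies to it. Descending to $j=0$ shows that $s_0(G,e)$ is a function of the $2R$-ball.

This proves (2). Uniqueness is Lemma 8(iii), and Lemma 8(i) shows that each $T_k$ in (2) is analytic of radius $R$ and depth $K$. The dimension count follows. □

## C THE REMAINING PROOFS

**Proof of Proposition 2.** The stated scores are the changes of $\theta$ times the triangle count plus $\sum_xg(d_x)$, so they are coherent. For the converse we apply (1) three times.

First let $e'$ join a common neighbor $c$ to an isolated vertex. Its score does not depend on $e$, so raising $d_c$ does not change the score of $e$. Any two multisets of equal size can be raised to a common one. Hence $s=h(d_u,d_v,\mathrm{CN})$.

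Next let $e'$ join $u$ to an isolated vertex, and put $\gamma(d)=h(d,0,0)$. Then
$$h(d_u+1,d_v,t)-h(d_u,d_v,t)=\gamma(d_u+1)-\gamma(d_u).$$
By symmetry, $s-\gamma(d_u)-\gamma(d_v)$ is a coherent function $\psi(\mathrm{CN})$.

Finally let $e'$ join $u$ to a leaf hanging from $v$. Then $\psi(t+1)-\psi(t)=\psi(1)-\psi(0)$, so $\psi$ is affine. Its constant term is absorbed in $\gamma$.

Now suppose $s$ is a function of RA, AA or the Jaccard index alone. Queries with no common neighbor show that $\gamma$ is constant. Compare a query with one common neighbor of degree two and a query with two of degree four, the endpoints having no other neighbors. All three heuristics agree on these queries, so $\theta=0$. □

**Derivation of (4).** Give an edge or a triangle the product of its vertices' inverse degrees as its weight. Then $\operatorname{tr}P^2$ is twice the total weight of the edges, and $\operatorname{tr}P^3$ is six times that of the triangles. On $G^+$ the new edge weighs $r_1(e)$ and the new triangles weigh $r_2(e)$. The old edges at $x\in\{u,v\}$ weigh $r_2(x)-r_1(e)$, and the old triangles at $x$ weigh $r_3(x)/2-r_2(e)$. On $G$ these old terms are larger by the factor $1+1/d_x$, and none of them contains both endpoints. □

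**Two predictors outside Corollary 4.** The change in the number of single-edge components is
$$[d_u=d_v=0]-\sum_{x\in\{u,v\}}[d_x=1\text{ and }\Sigma_2(x,x)=1].$$
When $d_x=1$ we have $\Sigma_2(x,x)\in\{1,\tfrac12,\tfrac13,\dots\}$, so each indicator extends to a smooth function. This predictor and CN both vanish on the queries of Lemma 8(iii) with $R=0$. If either had the form in Corollary 4, all its $\theta_k$ would vanish. But neither is a function of the endpoint degrees. □

**Proof of Proposition 5.** A closed walk of length at most $2R+1$ from a vertex outside the ball cannot meet $u$ or $v$. So $\nabla\Phi_a$ is a sum over the ball. By (5) it is a polynomial in $\Sigma_2,\dots,\Sigma_{2R+1}$, which gives the first claim.

Suppose that $\sum_a\alpha_a\nabla\Phi_a-\sum_k\theta_kT_k$, with both sums finite, is a function of the $(2R-1)$-ball. By (E1) and Lemma 8(i), the $\nabla\Phi_a$ and the $T_k$ with $k\le4R+1$ are functions of the $2R$-ball. Lemma 8(iii) then gives $\theta_k=0$ for $k\ge4R+2$.

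Attach $2q$ paths of length $R$ to the exit $y$ of a probe. Join $i$ disjoint pairs of their far ends by edges, where $0\le i\le q$, and hang one leaf on every other end. The $(2R-1)$-ball and $\Sigma_2,\dots,\Sigma_{2R}$ do not depend on $i$, and $\Sigma_{2R+1}$ is a positive multiple of $i$. By Lemma 8 the remaining $T_k$ are affine in $i$.

The only closed walks of length $2R+1$ go around the $i$ cycles. Within the ball, the return at that depth is therefore $\Sigma_{2R+1}/d$ at $y$ and zero elsewhere, on both $G$ and $G^+$. By (E2), the insertion changes $(P^{2R})_{yy}$ by $d\,j_d\ne0$. Hence $\nabla\Phi_a$ is a nonzero multiple of $i^a$. Taking $q$ larger than every $a$ present forces all $\alpha_a=0$. □

**Proof of Theorem 6.** The weight of a walk now also includes the product of its edge weights, and $p_x$ is the total weight leaving the ball at $x$. Formula (5), (E1), (E2) and Lemma 8 hold unchanged.

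Replace $\Omega_b$ by the set $\Omega(p)$ of arrays realized by weighted graphs attached to the exits with total weights $p$. Scaling all attached weights, and taking unions, gives
$$\Omega(tp)=t\,\Omega(p),\qquad \Omega(p)+\Omega(p')\subseteq\Omega(p+p').$$
So $\Omega(p)$ is convex. A positive dial $\lambda_x$ is realized by one leaf edge of weight $1/\lambda_x-h_x$. A scaled copy of the graph of Lemma 10, completed by leaves, therefore shows that $\Omega(p)$ has nonempty interior.

Fix any ball $b$, any probe $\pi$, and compact sets $C$ and $C'$ in the interiors of their sets of arrays. Give every edge of a connector the weight $\eta$. This multiplies $U$ and $V$ by $\eta^2$, and it leaves exit weights $p'\le p$ with $p'\to p$ as $\eta\to0$.

Put $t=\min_xp'_x/p_x$. Then $\Omega(p')$ contains $t\,\Omega(p)+z^2\operatorname{diag}(p'-tp)$, the second term coming from leaves. So for small $\eta$ it contains a fixed neighborhood of $C$, and the same holds on the probe's side. The triangular map $(S,S')\mapsto(\Sigma,\Sigma')$ and its inverse tend to the identity locally uniformly. Hence, for all small $\eta$, every pair in $C\times C'$ is realized by a weighted graph, and the arrays remain interior after either insertion.

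Suppose that, on the interiors, every $F_b$ depends only on depths at most $k$, where $k\ge2R+2$. Equation (1) gives
$$F_b(\Sigma+\eta^2U)-F_b(\Sigma)=F_\pi(\Sigma'+\eta^2V)-F_\pi(\Sigma')\qquad\text{on }C\times C'.$$
The left side is independent of $\Sigma\in C$. Taking $C$ with nonempty interior, it is therefore additive in small $\eta^2$. It is also continuous, hence linear. Since $C$ was arbitrary, $F_b$ is affine along $U$, with a single slope throughout the interior.

This identity replaces both (6) and the limit $d\to\infty$ in the proof of Lemma 12. The rest of that proof now applies to every ball. It yields $s_0$ depending only on depths at most $2R+1$ on each interior.

Finally, take any two arrays of $\Omega(p)$ that agree through depth $2R+1$. Moving both by the same small fraction toward one interior point makes them interior and preserves the agreement. By continuity, $s_0$ takes the same value at the two. Uniqueness is again Lemma 8(iii). □

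**Proof of Proposition 7.** We use a finiteness argument of the kind in Sontag (2002). Van den Dries & Miller (1994) prove that the structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and that each set definable in it is a finite union of definable connected analytic cells. Every instance of (1) is a definable analytic equation in $w$.

We claim that on any definable set of parameters, finitely many of these equations imply them all. Proceed by induction on the dimension. On each cell, either every equation holds identically, or one of them cuts out a definable subset with empty interior in the cell. That subset is empty or has lower dimension, and the induction hypothesis applies to it.

Apply the claim to the whole parameter set, and let $n_0$ be the largest number of vertices in the resulting finite list. Isolated vertices change no score, so (1) at any size $n\ge n_0$ implies every equation on the list. Proposition 1 completes the proof. □
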